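# When does averaged SGD forget its initialization? A sharp step size threshold for objective smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) on a rough objective $f$ can be read as SGD on an objective $F$ smoothed by the gradient noise, and Nitanda et al. (2023) used this reading to explain parameter averaging. We ask whether a strongly convex $F$ makes averaged SGD forget its initialization. For Gaussian noise, an $L$-smooth $f$ and a $\mu$-strongly convex $F$, we prove that the answer changes at the step size $\eta$ given by
$$\eta L=(2+o(1))\sqrt{\mu/L}\qquad(\mu/L\to0).$$
Below this threshold, SGD contracts at a dimension-free rate and its average converges as in strongly convex optimization. Above it, the averages of two runs can stay apart for a time exponential in the dimension. The usual coupling argument reaches only $\eta L<2\mu/L$. Inside the new range, SGD can mix exponentially faster than its diffusion approximation.

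## 1 INTRODUCTION

Averaging the iterates of SGD is a classical method for convex problems (Polyak and Juditsky, 1992). With a fairly large step size, it also improves the training of neural networks (Izmailov et al., 2018).

One explanation rests on smoothing. Kleinberg et al. (2018) observed that, after a change of variables, SGD follows the gradient of the objective convolved with the noise. This smoothed objective $F$ may have a single minimum even when $f$ has many. Nitanda et al. (2023) gave conditions under which the averaged iterate is much closer to that minimum than the individual iterates are.

Their error bound has a floor that does not vanish with the number of iterations, so it leaves open whether two runs produce the same answer. Ergodicity in a fixed dimension is of little help, since equilibration may take exponentially long. We therefore study the following question.

> *If smoothing makes the objective strongly convex, does averaged SGD forget its initialization in a time independent of the dimension?*

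In one dimension it does, for every $\eta\le1/L$. In high dimension, the roughness hidden by smoothing can store information about the starting point. We determine when this can happen.

### 1.1 Contributions

- We prove that SGD contracts at a rate of approximately $\eta\mu-(\eta L)^3/4$ per step, with no convexity assumption on $f$ (Theorem 1). This yields an $O(1/T)$ mean squared error for averaged SGD around its limit, and stability uniformly in time (Corollary 1).
- We prove that the exponent $3$ and the constant $1/4$ are optimal. Beyond the threshold, averaged SGD can remember the sign of its initialization for $e^{cd}$ steps in dimension $d$ (Theorem 2).
- We give objectives covered by Theorem 1 on which the diffusion approximation of SGD has an exponentially large relaxation time (Proposition 1).

## 2 PRELIMINARY

We write $|\cdot|$ for Euclidean and operator norms, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$, and $W_1$ for the Wasserstein distance of order one.

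### 2.1 Stochastic gradient descent

For $f:\mathbb R^d\to\mathbb R$ and i.i.d. centered noise $\epsilon_t$, SGD is the recursion
$$w_{t+1}=w_t-\eta\big(\nabla f(w_t)+\epsilon_{t+1}\big).$$
With Gaussian noise, it is also known as the unadjusted Langevin algorithm.

### 2.2 Alternative view of SGD

Following Kleinberg et al. (2018), put $\varphi(w)=w-\eta\nabla f(w)$ and $v_t=\varphi(w_t)$. The transition operator of $(v_t)$ and the smoothed objective are
$$Pu(v)=\mathbb E\,u\big(\varphi(v-\eta\epsilon_1)\big),\qquad F(v)=\mathbb E f(v-\eta\epsilon_1).$$
We study $\overline v_T=\frac1{T+1}\sum_{t=0}^Tv_t$. It differs from the average of $w_1,\dots,w_{T+1}$ only by $\eta$ times an average of the noise.

Suppose $f$ is $L$-smooth and $F$ is $\mu$-strongly convex. If $d=1$ and $\eta L\le1$, then $\varphi'\ge0$, and differentiating $Pu$ gives $\mathrm{Lip}(Pu)\le(1-\eta\mu)\mathrm{Lip}(u)$. In general dimension, two runs driven by the same noise satisfy
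$$\mathbb E|v_1-v_1'|^2\le(1-2\eta\mu+\eta^2L^2)\,|v_0-v_0'|^2. \tag{1}$$
This is the two-trajectory version of the computation of Kleinberg et al. It gives contraction only when $\eta L<2\mu/L$. The restriction matters because the width of the smoothing kernel is proportional to $\eta$.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analysis of averaged SGD

**Assumption 1.**

- **(A1)** $f$ is twice continuously differentiable and $|\nabla^2f|\le L$.
- **(A2)** The $\epsilon_t$ are i.i.d. with law $N(0,\sigma^2I)$, where $\sigma>0$.
- **(A3)** $\nabla^2F\succeq\mu I$ on $\mathbb R^d$, where $\mu>0$.

After a constant is added to $f$, these conditions imply all five assumptions of Nitanda et al. (2023). Let $v_*=\arg\min F$. For $\eta L\le1/2$, their Proposition 1 gives
$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E|v_t-v_*|^2\le\frac{4\eta\sigma^2d}{\mu}. \tag{2}$$

Our first result removes the term of order $\eta^2L^2$ in (1).

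**Theorem 1.** *There is a universal constant $C_0$ with the following property. Assume (A1)–(A3) and*
$$\lambda:=\mu\big(1-C_0\sqrt{\eta L}\big)-\tfrac14\eta^2L^3>0.$$
*Then, for every $T\ge0$ and every $C^1$ function $u$ with bounded gradient,*
$$|\nabla P^Tu|\le2(1-\eta\lambda)^T\big(P^T|\nabla u|^2\big)^{1/2}. \tag{3}$$
*Consequently, $W_1(\nu P^T,\nu'P^T)\le2(1-\eta\lambda)^TW_1(\nu,\nu')$ for all laws $\nu,\nu'$ with finite first moment.*

Fix $\varepsilon\in(0,1)$. If $\mu/L$ is sufficiently small, the theorem applies with $\lambda\ge\varepsilon\mu/2$ whenever $\eta L\le(2-\varepsilon)\sqrt{\mu/L}$.

*Proof sketch.* We follow $Y_t=\nabla P^{T-t}u(v_t)$ along the trajectory. The difficulty is that the rough Hessian $\nabla^2f(w_{t+1})$ is correlated with $Y_{t+1}-Y_t$.

For a Gaussian random walk $S_n$, the position $S_2$ has the same correlation with $S_4$ as with $S_1$. Hence a function of $S_2$ is exactly as predictable from $S_4$ as from $S_1$. We show that the inequality we need survives for SGD, with a dimension-free error of order $\eta L$.

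The prediction of $\nabla^2f$ from the previous step is $\nabla^2F$, which convexity controls. This makes all correlations negligible except one, between adjacent steps. Completing a square in that term produces $(\eta L)^3/4$. The full proof is in Appendix A. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, $P$ has a unique invariant law. Its mean $\overline v_\infty$ satisfies, for every initial point $v_0$,*
$$\mathbb E|\overline v_T-\overline v_\infty|^2\le\frac{9\sigma^2d}{\lambda^2(T+1)}+\frac{4\big(|v_0-v_*|+2\sigma\sqrt{\eta d/\mu}\big)^2}{\eta^2\lambda^2(T+1)^2}. \tag{4}$$
*Moreover, let $\tilde v_t$ be the chain started at $v_0$ for any $C^1$ objective $\tilde f$ with $|\nabla\tilde f-\nabla f|\le\zeta$. Then the laws of $v_t$ and $\tilde v_t$ are within $2\zeta/\lambda$ in $W_1$ for all $t$.*

When $\lambda$ is comparable to $\mu$, the first term in (4) has the same order as for the quadratic $\frac\mu2|w|^2$. The limit $\overline v_\infty$ need not equal $v_*$. Theorem 1 of Nitanda et al. bounds that remaining bias.

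If $f$ is a regularized empirical risk of $N$ losses that are $G$-Lipschitz, replacing one example gives $\zeta=2G/N$. The stability bound then has the order that Hardt et al. (2016) obtained for strongly convex losses.

### 3.2 Sharpness of the step size condition

By (4), two runs started at distance $O(\sqrt d)$ from $v_*$ have averages within any prescribed multiple of $\sqrt d$ after a number of steps independent of $d$. This fails just beyond the threshold.

**Theorem 2.** *For every $\varepsilon>0$ there is $r_\varepsilon>0$ with the following property. Let $\sigma>0$, $0<\mu/L\le r_\varepsilon$, and*
$$(2+\varepsilon)\sqrt{\mu/L}\le\eta L\le\tfrac12 .$$
*There is $c>0$ such that, for all large $d$, there exist an even, nonnegative, smooth $f$ on $\mathbb R^d$ and a point $w_0$ with $|w_0|\le\eta\sigma\sqrt d/c$ for which the following hold under (A2).*

1. *Conditions (A1) and (A3) are satisfied, and $v_*=0$.*
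2. *With probability at least $1-e^{-cd}$, SGD started at $w_0$ satisfies $(\overline v_T)_1\ge c\,\eta\sigma\sqrt d$ for all $T\le e^{cd}$.*

*By symmetry, the run started at $-w_0$ satisfies $(\overline v_T)_1\le-c\,\eta\sigma\sqrt d$ over the same period, with the same probability bound.*

SGD is often approximated by the diffusion $\mathrm dW=-\nabla f(W)\,\mathrm dt+\sqrt\eta\,\sigma\,\mathrm dB$. Its invariant law is the Gibbs measure $\pi_{\rm G}\propto e^{-2f/(\eta\sigma^2)}$, and its relaxation time is proportional to the Poincaré constant of $\pi_{\rm G}$. The next result shows that this diffusion satisfies no analogue of Theorem 1.

**Proposition 1.** *Let $\mu/L$ be below a sufficiently small universal constant, and let*
$$5\,\frac\mu L\log\frac L\mu\le\eta L\le\sqrt{\frac\mu L}.$$
*Then Theorem 1 applies with $\lambda\ge\mu/2$. Yet there are $c>0$ and, for all large $d$, an objective satisfying (A1)–(A3) for which the Poincaré constant of $\pi_{\rm G}$ is at least $\eta^2\sigma^2e^{cd}$.*

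### 3.3 Example

The second example of Nitanda et al. is a parabola with a bump of width $\delta$ and height $\delta^2$. We place such a bump along a corrugated hyperplane. In units where $\eta=\sigma=1$, and up to a cutoff, our objective on $\mathbb R\times\mathbb R^n$ is
$$f(z,y)=\frac\Lambda2\big(z^2+|y|^2\big)+\Lambda\delta^2B\!\left(\frac1\delta\Big(z+\frac{\sqrt2}{k\sqrt n}\sum_{j=1}^n\sin ky_j\Big)\right),$$
where $B$ is a bump function and $\delta$ is a small multiple of $\sqrt n$.

Smoothing damps the corrugation by the factor $q=e^{-k^2/2}$, and this costs $F$ only about $q^2$ in relative curvature. The iterates, however, align slightly with the corrugation. The alignment pushes them further to the side of the bump they already occupy, with relative strength about $\Lambda q$.

The net effect $\Lambda q-q^2$ is largest at $q=\Lambda/2$, where it equals $\Lambda^2/4$. Two long-lived states appear when this exceeds the relative curvature $\mu/\Lambda$ of $F$. Appendix B makes this rigorous.

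## CONCLUSION

In the setting of Nitanda et al. (2023) with Gaussian noise, strong convexity of the smoothed objective guarantees dimension-free forgetting up to $\eta L=(2+o(1))\sqrt{\mu/L}$ and no further. Compared with (1), this allows a smoothing kernel wider by a factor $\sqrt{L/\mu}$. It also lowers the best guaranteed forgetting time from order $(L/\mu)^2$ to order $(L/\mu)^{3/2}$.

The threshold is sharp asymptotically in $\mu/L$. We have not optimized $C_0$, which is large, or $c$, which is small. The proofs use Gaussian noise that does not depend on the parameter, and the corresponding thresholds for uniform and minibatch noise are left open.

# Appendix

Replace $w$ by $w/(\eta\sigma)$ and $f$ by $f(\eta\sigma\,\cdot)/(\eta\sigma^2)$, and put $\ell=\eta L$ and $m=\eta\mu$. In these units,
$$w_{t+1}=v_t+\xi_{t+1},\qquad v_t=w_t-\nabla f(w_t),\qquad|\nabla^2f|\le\ell,\qquad mI\preceq\nabla^2F\preceq\ell I,$$
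where the $\xi_t$ are independent standard Gaussian vectors. We use these units except in Section A.3. The letter $C$ denotes universal constants.

## A Proofs

### A.1 Comparison with a Gaussian random walk

In this subsection, $v_0$ is fixed, $\ell\le1/2$, and $S_n=\xi_1+\dots+\xi_n$. We use the following standard facts about Gaussian space (Nualart, 2006, Chapter 1).

- The Hermite chaos of degree $r$ is isometric to the space of symmetric $r$-tensors. With $\nabla^*$ the adjoint of the gradient, $\nabla^*\nabla$ acts on this chaos as multiplication by $r$.
- A polynomial vector field $V$ satisfies $\|\nabla^*V\|^2\le\|V\|^2+\|\nabla V\|^2$, where $\nabla V$ carries the Hilbert–Schmidt norm.
- (Mehler's formula.) If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $g$ belongs to the chaos of degree $r$, then $\mathbb E[g(G)\mid G']=\rho^rg(G')$.

**Lemma 1.** *Let $n\in\{2,3,4\}$. Let $U$ be a square-integrable function of $w_n$, and let $\psi$ be a square-integrable function of $\xi_1,\dots,\xi_{n-1}$, with values in the same Euclidean space. Then*
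$$\big|\mathbb E\langle U,\psi-\mathbb E[\psi\mid S_n]\rangle\big|\le16\ell\,\|U\|\,\|\psi\|.$$

*Proof.* By Cauchy–Schwarz over components and by density, we may take $U$ to be a smooth, compactly supported scalar function of $w_n$, and $\psi$ a polynomial.

Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^n$ onto $\{x:\sum_jx_j=0\}$. Choose orthonormal coordinates adapted to the range and kernel of $\Pi$. Write the Hermite expansion as $\psi=\sum_{r,s}\psi_{r,s}$, where $r$ is the total degree and $s$ is the degree in the coordinates of the range. The terms with $s=0$ sum to $\mathbb E[\psi\mid S_n]$. Define
$$V=(V_1,\dots,V_n)=\sum_r\sum_{s\ge1}s^{-1}\,\Pi\nabla\psi_{r,s}.$$
Then $\nabla^*V=\psi-\mathbb E[\psi\mid S_n]$ and $\sum_jV_j=0$. The field $\Pi\nabla\psi_{r,s}$ has degrees $(r-1,s-1)$ and squared norm $s\|\psi_{r,s}\|^2$. Therefore
$$\|V\|^2+\|\nabla V\|^2=\sum_r\sum_{s\ge1}\frac rs\|\psi_{r,s}\|^2. \tag{5}$$

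To bound this sum, let $\mathcal K=\{x:x_n=0\}$. Cauchy–Schwarz gives $\langle x,\Pi x\rangle\ge|x|^2/n$ on $\mathcal K$. Hence, for $0\le\rho\le1$, the compression of $I-(1-\rho)\Pi$ to $\mathcal K$ has spectrum in $[0,1-(1-\rho)/n]$. Since $\psi$ does not depend on $\xi_n$, the tensor representing $\psi_r=\sum_s\psi_{r,s}$ lies in $\mathcal K^{\otimes r}$. It follows that
$$\sum_s\rho^s\|\psi_{r,s}\|^2=\big\langle\psi_r,(I-(1-\rho)\Pi)^{\otimes r}\psi_r\big\rangle\le\Big(1-\frac{1-\rho}n\Big)^r\|\psi_r\|^2.$$
Integration over $\rho\in[0,1]$ gives $\sum_s\|\psi_{r,s}\|^2/(s+1)\le n\|\psi_r\|^2/(r+1)$. As $1/s\le2/(s+1)$, the quantity (5) is at most $2n\|\psi\|^2\le8\|\psi\|^2$.

Now let $\nabla_j$ denote the gradient in $\xi_j$, and let
$$J_j=\partial w_n/\partial\xi_j=(I-\nabla^2f(w_{n-1}))\cdots(I-\nabla^2f(w_j)),\qquad J_n=I.$$
These matrices do not depend on $\xi_n$, and
$$\sum_{j<n}|J_j-I|^2\le\sum_{i=1}^3\big((1+\ell)^i-1\big)^2\le30\ell^2.$$
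Put $W=\sum_{j<n}(J_j-I)V_j$. Using $\nabla_jU=J_j^\top\nabla_nU$ and $\sum_jV_j=0$, we obtain
$$\mathbb E[U\,\nabla^*V]=\sum_j\mathbb E\langle\nabla_jU,V_j\rangle=\mathbb E\langle\nabla_nU,W\rangle=\mathbb E[U\,\nabla_n^*W].$$
The last integration by parts is in $\xi_n$ alone, so it does not differentiate the $J_j$. Thus
$$\|\nabla_n^*W\|^2\le\|W\|^2+\|\nabla_nW\|^2\le30\ell^2\big(\|V\|^2+\|\nabla V\|^2\big)\le240\ell^2\|\psi\|^2,$$
and the claim follows. ∎

**Lemma 2.** *Let $h$ be a square-integrable vector-valued function of $w_2$, and let $\bar h=\mathbb E[h\mid w_1]$. Then*
$$\|\mathbb E[h\mid w_4]\|\le\|\bar h\|+32\ell\|h\|,\qquad\|\mathbb E[h\mid w_3]\|^2\le C\|h\|\big(\|\bar h\|+\ell\|h\|\big).$$

*Proof.* Let $g=\mathbb E[h\mid S_2]$, with Hermite expansion $\sum_rg_r$ in $S_2/\sqrt2$. The squared correlations of $S_2$ with $S_1,S_3,S_4$ are $\frac12,\frac23,\frac12$.

Apply Lemma 1 with $n=2$, $U=h$ and an arbitrary $\psi(\xi_1)$. Since $\mathbb E\langle h,\mathbb E[\psi\mid S_2]\rangle=\mathbb E\langle g,\psi\rangle$, duality and Mehler's formula give
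$$Q:=\Big(\sum_r2^{-r}\|g_r\|^2\Big)^{1/2}=\|\mathbb E[g\mid S_1]\|\le\|\bar h\|+16\ell\|h\|.$$
For $n=3,4$, independence of the increments gives $\mathbb E[h\mid S_n]=\mathbb E[g\mid S_n]$. Lemma 1 with $\psi=h$ and an arbitrary $U$ therefore yields
$$\|\mathbb E[h\mid w_n]\|\le\Big(\sum_r(2/n)^r\|g_r\|^2\Big)^{1/2}+16\ell\|h\|.$$
For $n=4$, the sum equals $Q^2$. For $n=3$, the inequality $2/3\le2^{-1/2}$ and Cauchy–Schwarz bound it by $Q\|g\|\le Q\|h\|$. ∎

### A.2 Proof of Theorem 1

Fix $v_0$, $T$ and $u$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and put
$$Y_t=\nabla P^{T-t}u(v_t),\quad\Delta_t=Y_{t+1}-Y_t,\quad H_{t+1}=\nabla^2f(w_{t+1}),\quad\bar H_t=\mathbb E_tH_{t+1}=\nabla^2F(v_t).$$
All these variables are bounded. Differentiating $P$ gives $Y_t=\mathbb E_t[(I-H_{t+1})Y_{t+1}]$, that is,
$$\mathbb E_t\Delta_t=\bar H_tY_t+\mathbb E_t[H_{t+1}\Delta_t]. \tag{6}$$
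Define
$$p_t=\|Y_t\|^2,\qquad a_t=\mathbb E\langle Y_t,\bar H_tY_t\rangle,\qquad b_t=\|\Delta_t\|^2,\qquad c_t=\mathbb E\langle H_{t+1}Y_t,\Delta_t\rangle,$$
and $e_t=a_t+b_t+\ell^3p_t$. By (A3), $a_t\ge mp_t$. Expanding $\|Y_t+\Delta_t\|^2$ with (6), and applying Young's inequality to $c_t$, we get
$$p_{t+1}-p_t=2a_t+b_t+2c_t,\qquad2|c_t|\le\tfrac12b_t+2\ell^2p_t. \tag{7}$$
The next lemma improves the bound on $c_t$ away from the endpoints.

**Lemma 3.** *There is a universal $C_1\ge1$ such that, for $\ell\le1/2$ and $1\le t\le T-3$,*
$$|c_t|\le\sqrt{\ell^3p_{t+1}(a_{t+1}-mp_{t+1})}+C_1\sqrt\ell\,(e_{t-1}+e_t+e_{t+1}+e_{t+2}).$$

*Proof.* Let $E=e_{t-1}+\dots+e_{t+2}$, and set
$$h=H_{t+1}Y_{t-1},\qquad\bar h=\mathbb E_th=\bar H_tY_{t-1},\qquad Z=Y_{t+3}-Y_{t-1}.$$
For $t-1\le s\le t+2$, we have $\|\Delta_s\|\le\sqrt E$. We also have $\|\bar H_sY_s\|\le\sqrt{\ell E}$, because $\bar H_s^2\preceq\ell\bar H_s$. Consequently,
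$$\|h\|\le\sqrt{E/\ell},\qquad\|\bar h\|\le\|\bar H_tY_t\|+\ell\|\Delta_{t-1}\|\le2\sqrt{\ell E},\qquad\|Z\|\le2\sqrt E.$$

Given $\mathcal F_{t-1}$, the vector $h$ is a function of $w_{t+1}$. Apply Lemma 2 to the chain restarted at $v_{t-1}$, and integrate using the Minkowski and Cauchy–Schwarz inequalities. This gives
$$\|\mathbb E[h\mid\mathcal F_{t-1},w_{t+3}]\|\le C\sqrt{\ell E},\qquad\|\mathbb E[h\mid\mathcal F_{t-1},w_{t+2}]\|\le C\sqrt E. \tag{8}$$

In the definition of $c_t$, write $Y_t=Y_{t-1}+\Delta_{t-1}$ and then $\Delta_t=Z-\Delta_{t-1}-\Delta_{t+1}-\Delta_{t+2}$. Since $h$ is $\mathcal F_{t+1}$-measurable, (6) yields
$$c_t=\mathbb E\langle H_{t+1}\Delta_{t-1},\Delta_t\rangle+\mathbb E\langle h,Z\rangle-\mathbb E\langle\bar h,\Delta_{t-1}\rangle-\sum_{s=t+1}^{t+2}\Big(\mathbb E\langle h,H_{s+1}\Delta_s\rangle+\mathbb E\langle h,\bar H_sY_s\rangle\Big).$$
We bound the absolute values of these terms.

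- The first is at most $\ell E$, and the third is at most $2\sqrt\ell E$.
- The second is at most $C\sqrt\ell E$ by (8), since $Z$ is determined by $\mathcal F_{t-1}$ and $w_{t+3}$.
- Each $\mathbb E\langle h,H_{s+1}\Delta_s\rangle$ is at most $\sqrt{E/\ell}\cdot\ell\sqrt E=\sqrt\ell E$.
- The term $\mathbb E\langle h,\bar H_{t+2}Y_{t+2}\rangle$ is at most $C\sqrt\ell E$ by (8), since $\bar H_{t+2}Y_{t+2}$ is a function of $w_{t+2}$.

Only $\mathbb E\langle h,\bar H_{t+1}Y_{t+1}\rangle$ remains. As $\|h\|\le\ell\sqrt{p_{t+1}}+2\ell\sqrt E$, it is bounded by $\ell\sqrt{p_{t+1}}\,\|\bar H_{t+1}Y_{t+1}\|+2\ell^{3/2}E$. From $0\preceq\bar H_{t+1}-mI\preceq\ell I$, we obtain
$$\|\bar H_{t+1}Y_{t+1}\|\le m\sqrt{p_{t+1}}+\sqrt{\ell(a_{t+1}-mp_{t+1})}.$$
The bound $\ell mp_{t+1}\le\ell a_{t+1}\le\ell E$ finishes the proof. ∎

*Proof of Theorem 1.* Take $C_0=32C_1$ and $\theta=4C_1\sqrt\ell$. The hypothesis reads
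$$\eta\lambda=(1-8\theta)m-\ell^3/4>0.$$
It implies $\theta<1/8$, $\ell<1/1000$ and $\ell^3<4m$.

Fix $1\le N\le T$ and sum the identity in (7) over $t<N$. For $1\le t\le N-3$, use Lemma 3 together with
$$\sqrt{\ell^3p(a-mp)}\le(1-\theta)(a-mp)+\frac{\ell^3p}{4(1-\theta)}.$$
The right side is nonnegative, so we may subtract it for every index below $N$. Each $e_s$ occurs in at most four applications of the lemma.

The remaining indices lie in $\{0,N-2,N-1\}$, and for them we use the inequality in (7). That inequality also gives $p_{t+1}\ge p_t/2$, so $p_{N-1}\le2p_N$ and, when $N\ge2$, $p_{N-2}\le4p_N$. Altogether,
$$p_N-p_0\ge\sum_{t<N}\Big(2a_t+\frac{b_t}2-2(1-\theta)(a_t-mp_t)-\frac{\ell^3p_t}{2(1-\theta)}-2\theta e_t\Big)-2\ell^2p_0-12\ell^2p_N.$$
After substituting the definition of $e_t$, the terms in $a_t$ cancel and the coefficient of $b_t$ is positive. Hence
$$(1+12\ell^2)p_N\ge(1-2\ell^2)p_0+2\lambda_1\sum_{t<N}p_t,\qquad\lambda_1=(1-\theta)m-\frac{\ell^3}{4(1-\theta)}-\theta\ell^3.$$
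Using $\frac1{4(1-\theta)}\le\frac14+\frac\theta3$ and $\ell^3<4m$, we find $\eta\lambda+\theta m\le\lambda_1\le m$.

Let $\lambda_2=\lambda_1/(1+12\ell^2)$. Then $p_N\ge\frac14p_0+2\lambda_2\sum_{t<N}p_t$ for $0\le N\le T$, and induction gives $p_T\ge\frac14(1+2\lambda_2)^Tp_0$. Since $m\le\ell$,
$$(1+2\lambda_2)^{-1/2}\le1-\lambda_2+\tfrac32\lambda_2^2\le1-\lambda_1+\big(12\ell^2+\tfrac32\ell\big)m\le1-\eta\lambda.$$
As $p_0=|\nabla P^Tu(v_0)|^2$ and $p_T=P^T|\nabla u|^2(v_0)$, this proves (3).

By mollification, $\mathrm{Lip}(P^Tu)\le2(1-\eta\lambda)^T\mathrm{Lip}(u)$ for every Lipschitz $u$. Kantorovich duality gives the Wasserstein bound. ∎

### A.3 Proof of Corollary 1

We return to the original units. A power of $P$ is a strict contraction in $W_1$, so there is an invariant law $\pi$ with finite first moment. It attracts every point mass and is therefore the only invariant law.

By (2), $R:=\int|v-v_0|\,\mathrm d\pi(v)\le|v_0-v_*|+2\sigma\sqrt{\eta d/\mu}$. Summing the contraction estimate over time gives
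$$|\mathbb E\overline v_T-\overline v_\infty|\le\frac{2R}{\eta\lambda(T+1)}.$$

For the variance we argue as in Joulin and Ollivier (2010). Let $u$ be a coordinate function. The Doob martingale of $\sum_{t\le T}u(v_t)$ has increments $G_t(v_t)-\mathbb E_{t-1}G_t(v_t)$, where $G_t=\sum_{j=0}^{T-t}P^ju$ is $2/(\eta\lambda)$-Lipschitz. Given the past, $v_t$ is a $\frac32\eta\sigma$-Lipschitz function of a standard Gaussian vector. By the Gaussian Poincaré inequality, each increment has variance at most $9\sigma^2/\lambda^2$. Summing over time and coordinates proves (4).

Finally, let $\tilde P$ be the transition operator for $\tilde f$. Then $|(P-\tilde P)g|\le\eta\zeta\,\mathrm{Lip}(g)$. For a $1$-Lipschitz $u$, the identity $P^t-\tilde P^t=\sum_{j<t}\tilde P^{t-1-j}(P-\tilde P)P^j$ gives $|P^tu-\tilde P^tu|\le2\zeta/\lambda$. ∎

## B Details of the Example

### B.1 Problem Setup

Take $0<\alpha\le1/10$, $0<\Lambda\le1/4$ and $0<m\le\Lambda/4$. Set
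$$q=\Lambda/2,\qquad k=\sqrt{2\log(1/q)},\qquad\gamma=1-m/\Lambda-(1+4\alpha)q^2\in(\tfrac12,1).$$
Let $n=d-1$. For $w=(z,y)\in\mathbb R\times\mathbb R^n$, define
$$X(w)=z+\frac{\sqrt2}{k\sqrt n}\sum_{j=1}^n\sin ky_j,\qquad K(w)=\frac1n\sum_{j=1}^n\cos2ky_j.$$

Given numbers $1/\gamma<x_-<x_+$, choose a smooth, even, nonnegative, compactly supported $B$ with
$$-\gamma\le B''\le\alpha,\qquad B'=-1\ \text{ on }[x_-,x_+].$$
Such a function exists because $\gamma x_->1$: let $-B'$ rise from $0$ to $1$ on $[0,x_-]$ and return slowly to $0$ after $x_+$.

Choose also a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\alpha q^4]$ and $0$ on $[2\alpha q^4,\infty)$. For $\tau\in(0,1]$ and $\delta=\tau\sqrt n$, let
$$f(w)=\frac\Lambda2|w|^2+\Lambda\delta^2B\big(X(w)/\delta\big)\,\omega\big(K(w)\big). \tag{9}$$
This function is smooth, even and nonnegative. On the open set
$$\mathcal A=\{x_-<X/\delta<x_+,\ K<\alpha q^4\},$$
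it differs by a constant from the separable function $f_+(w)=\frac\Lambda2|w|^2-\Lambda\delta X(w)$.

### B.2 Estimation of Constants

**Lemma 4.** *If $\tau$ is sufficiently small, independently of $n$, and $n$ is sufficiently large, then (9) satisfies $|\nabla^2f|\le(1+4\alpha)\Lambda$ and $\nabla^2F\succeq mI$.*

*Proof.* Direct differentiation gives
$$|\nabla X|^2=2+K\le3,\quad|\nabla^2X|\le k\sqrt{2/n},\quad|\nabla K|\le2k/\sqrt n,\quad|\nabla^2K|\le4k^2/n.$$
Moreover, $\nabla^2f/\Lambda=I+\omega B''\,\nabla X\nabla X^\top+\mathcal R$, where
$$\mathcal R=\delta B'\big(\omega\nabla^2X+\omega'\nabla X\nabla K^\top+\omega'\nabla K\nabla X^\top\big)+\delta^2B\big(\omega''\nabla K\nabla K^\top+\omega'\nabla^2K\big).$$
Thus $|\mathcal R|=O(\tau)$ uniformly in $w$ and $n$. Take $\tau$ so small that $|\mathcal R|\le\alpha q^2/2$.

Where $\omega\ne0$, we have $|\nabla X|^2\le2+2\alpha$. The eigenvalues of $I+\omega B''\nabla X\nabla X^\top$ therefore lie in $[-1-2\alpha,1+3\alpha]$, which proves the first claim.

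For the second, fix $v$ and let $M=\mathbb E[\omega(K)\nabla X\nabla X^\top]$, with all functions evaluated at $v+\xi_1$. There are two cases.

*Case $K(v)\le3\alpha$.* Gaussian smoothing multiplies $\cos ky_j$ by $q$, so $|\mathbb E\nabla X|^2=1+q^2(1+K(v))$. The covariance of $\nabla X$ is diagonal with entries at most $2/n$. Hence $|M|\le1+(1+3\alpha)q^2+2/n$.

*Case $K(v)>3\alpha$.* Here $\mathbb EK(v+\xi_1)=q^4K(v)>3\alpha q^4$. By Hoeffding's inequality, $\omega$ is nonzero with probability at most $e^{-n\alpha^2q^8/2}$. Hence $|M|\le3e^{-n\alpha^2q^8/2}$.

For large $n$, both cases give $|M|\le1+(1+\frac72\alpha)q^2$. Since $B''\ge-\gamma$ and $\gamma<1$,
$$\nabla^2F(v)\succeq\Lambda\big(1-\gamma|M|-\tfrac12\alpha q^2\big)I\succeq\Lambda\big(1-\gamma-(1+4\alpha)q^2\big)I=mI.\qquad∎$$

### B.3 Evaluation of SGD and Averaged SGD

*Proof of Theorem 2.* Choose $\alpha\in(0,1/10]$ so small that $(1+4\alpha)^3/(\frac14-2\alpha)\le(2+\varepsilon)^2$. Define $\Lambda$ by
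$$m=\big(\tfrac14-2\alpha\big)\Lambda^3.$$
The step size condition says that $\ell^3\ge(2+\varepsilon)^2m$, so $(1+4\alpha)\Lambda\le\ell$. Since $m\le r_\varepsilon/2$, the choice of $r_\varepsilon$ makes $\Lambda$ as small as we wish.

We first study SGD on $f_+$, which does not depend on $B$. With $\beta=1-\Lambda$, its coordinates evolve independently:
$$z_{t+1}=\beta z_t+\Lambda\delta+\xi_{t+1,0},\qquad y_{t+1,j}=\beta y_{t,j}+\sqrt2\Lambda\tau\cos ky_{t,j}+\xi_{t+1,j}.$$
For $\sqrt2\tau k<1$, these recursions are contractions and have a stationary product law $\nu$. Under $\nu$, we have $z\sim N(\delta,s^2)$ with $s^2=1/(1-\beta^2)\ge2$. The law of each $y_j$ does not depend on $n$.

A stationary version of one $y$-coordinate satisfies
$$y_t=g_t+\sqrt2\Lambda\tau\sum_{i\ge1}\beta^{i-1}\cos ky_{t-i},$$
where $(g_t)$ is centered Gaussian with $\mathbb E[g_0g_i]=s^2\beta^{|i|}$. In particular, $|y_t-g_t|\le\sqrt2\tau$. Taylor expansion gives
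$$\mathbb E\sin ky_0=\sqrt2\Lambda\tau k\sum_{i\ge1}\beta^{i-1}\mathbb E[\cos kg_0\cos kg_{-i}]+O(\tau^2).$$
Therefore, as $\tau\to0$,
$$\mathbb E_\nu\frac X\delta=1+\frac{\sqrt2}{k\tau}\mathbb E\sin ky_0\ \longrightarrow\ x_*:=1+\Lambda\sum_{i\ge1}\beta^{i-1}\Big(e^{-k^2s^2(1-\beta^i)}+e^{-k^2s^2(1+\beta^i)}\Big).$$
Likewise, $\mathbb E_\nu K\to q^{4s^2}\le q^8$, which is less than $\alpha q^4$ for small $\Lambda$.

All terms in the series are positive. Keeping only the first gives, as $\Lambda\to0$,
$$x_*\ge1+\Lambda q^{2/(2-\Lambda)}=1+\big(\tfrac12-o(1)\big)\Lambda^2.$$
Our parameters give $\gamma=1-(\frac12-\alpha)\Lambda^2$. Hence $\gamma x_*\ge1+(\alpha-o(1))\Lambda^2>1$ for small $\Lambda$.

We can now choose $x_\pm$ with $1/\gamma<x_-<x_*<x_+$, and then choose $B$. Next fix $\tau$ so small that Lemma 4 applies, $\mathbb E_\nu X/\delta\in(x_-,x_+)$, and $\mathbb E_\nu K<\alpha q^4$. None of these choices depends on $n$. Lemma 4 and the evenness of $f$ prove the first assertion.

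Let $\mathcal A'=\mathcal A\cap\{z\ge\delta/2\}$. Hoeffding's inequality and the Gaussian tail bound give $\nu(\mathcal A')\ge1-e^{-4cd}$ for some $c>0$ and all large $d$. By a union bound, the $f_+$-chain started from $\nu$ leaves $\mathcal A'$ by time $e^{cd}$ with probability at most $2e^{-3cd}$.

By Markov's inequality, the starting points from which this probability exceeds $e^{-cd}$ have $\nu$-measure at most $2e^{-2cd}$. Since $\mathbb E_\nu|w|^2=O(d)$, some $w_0$ outside that set has $|w_0|=O(\sqrt d)$.

As long as the $f_+$-chain stays in $\mathcal A'$, it coincides with the $f$-chain driven by the same noise. During that time, the first coordinate of $v_t$ is $\beta z_t+\Lambda\delta\ge\delta/2$. The same lower bound holds for every average. Decreasing $c$ and restoring the units completes the proof. ∎

### B.4 Evaluation of the Diffusion Approximation

*Proof of Proposition 1.* The upper bound on $\eta$ gives $\lambda\ge\mu(\frac34-C_0(\mu/L)^{1/4})\ge\mu/2$ for small $\mu/L$.

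Use (9) with $\alpha=1/10$ and $\Lambda=\ell/2$, and let $\nu\propto e^{-2f_+}$. This is a product measure. Under it, $z\sim N(\delta,1/(2\Lambda))$, and each $y_j$ has density proportional to
$$\exp\Big(-\Lambda y^2+\frac{2\sqrt2\Lambda\tau}k\sin ky\Big).$$
Differentiating at $\tau=0$ shows that, as $\tau\to0$,
$$\mathbb E_\nu\frac X\delta\to x_*:=1+\frac{2\Lambda}{k^2}\big(1-e^{-k^2/\Lambda}\big),\qquad\mathbb E_\nu K\to q^{2/\Lambda}\le q^8.$$
As $\ell\to0$, we have $x_*-1=(\frac12+o(1))\ell/\log(1/\ell)$. The lower bound on $\eta$ gives $\mu/L\le\ell/(5\log(1/\ell))$, and so
$$1-\gamma=\frac{2\mu}L+O(\ell^2)\le\Big(\frac25+o(1)\Big)\frac\ell{\log(1/\ell)}.$$
Thus $\gamma x_*>1$ for small $\mu/L$. Choose $x_\pm$, $B$ and $\tau$ as in Section B.3. Lemma 4 gives (A1) and (A3).

Let $\phi(w)=\min\{1,\mathrm{dist}(w,\mathcal A^c)\}$. Both $X/\delta$ and $K$ are $O(n^{-1/2})$-Lipschitz. The same concentration bounds therefore give $\nu\{\mathrm{dist}(w,\mathcal A^c)\le1\}\le e^{-2cd}$ for some $c>0$ and all large $d$.

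The sets $\mathcal A$ and $-\mathcal A$ are disjoint and $\pi_{\rm G}$ is even, so $\pi_{\rm G}(\mathcal A)\le1/2$. By Cauchy–Schwarz, $\mathrm{Var}_{\pi_{\rm G}}\phi\ge\frac12\int\phi^2\,\mathrm d\pi_{\rm G}$. On $\mathcal A$, the measures $\pi_{\rm G}$ and $\nu$ are proportional. Hence, for large $d$,
$$\frac{\mathrm{Var}_{\pi_{\rm G}}\phi}{\int|\nabla\phi|^2\,\mathrm d\pi_{\rm G}}\ge\frac{\int\phi^2\,\mathrm d\nu}{2\int|\nabla\phi|^2\,\mathrm d\nu}\ge\frac{1-e^{-2cd}}{2e^{-2cd}}\ge e^{cd}.$$
Restoring the units multiplies this ratio by $\eta^2\sigma^2$. ∎

## C Related Literature and Discussion

**Objective smoothing.** Kleinberg et al. (2018), Vardhan and Stich (2022), and Nitanda et al. (2023) use smoothing to show that a run reaches a neighborhood of a target point. We compare the laws of different runs. The objective of Theorem 2 obeys the localization bound (2), so localization does not imply fast forgetting.

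**SGD as a Markov chain.** Dieuleveut et al. (2020) prove Wasserstein contraction when the objective itself is strongly convex. Yu et al. (2020) prove ergodicity and asymptotic normality for dissipative nonconvex objectives. Shirokoff and Zaleski (2024) classify the invariant laws for separable finite sums, and they show that the diffusion approximation can mispredict their number.

**Contraction without convexity.** Eberle and Majka (2019) treat Euler schemes whose drift is contractive beyond a distance $R$, with rates that can be exponentially small in $R^2$. Conditions (A1)–(A3) guarantee such contractivity only at distances of order $\eta\sigma L\sqrt d/\mu$, so this route gives no dimension-free rate here. Liu et al. (2023) obtain $W_2$ contraction under contractivity outside a ball and sufficiently high diffusivity. Monmarché (2026) studies contraction of diffusions without global dissipativity. Another approach starts from a functional inequality for the Gibbs measure (Vempala and Wibisono, 2019). By Proposition 1, neither the diffusion nor its Gibbs measure has the required dimension-free behavior under our hypotheses.

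**Metastability.** Bandeira et al. (2022) show that unimodal targets can have free energy barriers that trap MCMC for exponentially long. Our example also uses a barrier created by many coordinates. Its additional feature is that the SGD-smoothed objective is globally strongly convex, with constants matching Theorem 1.

**Technical difference.** Following $|\nabla P^{T-t}u|^2$ along a trajectory is the interpolation idea of Bakry and Émery (1985), and the Gaussian calculus we use is classical. A one-step estimate loses a term of order $(\eta L)^2$, as in (1) and (7). The new ingredient is Lemma 2, which compares prediction from the future with prediction from the past using only a bound on the Hessian. It reduces the loss to $(\eta L)^3/4$, and Theorem 2 shows that this loss cannot be removed.
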